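# A short proof of polynomial solvability for the proportionate flow shop with concave compression costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a proportionate flow shop with $n$ jobs available at time zero, suppose that each job can be shortened, equally on all machines, to any length down to zero at a concave cost. Choi, Hong and Lee (2007) proved for non-decreasing concave costs that total completion time plus total compression cost can be minimized in polynomial time. We give a short proof that uses no outside result. Its main step is that the longest job is either compressed away or left intact, and in the second case it affects the objective of the other jobs exactly as one more machine would. Given the endpoint values of the cost functions, this yields the original bound of $O(n^2)$ arithmetic operations. Monotonicity of the costs is not needed.

## 1. Introduction

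A flow shop is called proportionate when the time that a job needs is the same on every machine. Its processing times are controllable when they can be reduced at a price. Choi, Hong and Lee (2007) minimized total completion time plus non-decreasing concave compression costs in this model in $O(n^2)$ time. They started from three known facts: the dominance of permutation schedules, a formula for their completion times (both from Shakhlevich et al. 1998), and the optimality of the shortest processing time (SPT) order (Panwalkar and Khan 1976). An exchange argument gave the all-or-none property, that no job needs to be partially compressed. They then passed to a 0-1 quadratic program with a "row-ordered" matrix, and justified a greedy algorithm for it by a second exchange argument.

Earlier and later work suggests two shorter routes. Vickson (1980) observed the all-or-none property for one machine and linear costs, and solved the unweighted case as an assignment problem. Given the three flow shop facts, his method extends to the present model, but it relies on an assignment algorithm and gives $O(n^3)$ time. The other route proves the all-or-none property first and then translates the problem into a discrete one that has a known dynamic program. Badics and Boros (1998) gave such a program for half-products, which Janiak et al. (2005) related to controllable processing times. Engels et al. (2003) and Shabtay et al. (2012) gave such programs for single machine scheduling with rejection, and Shabtay and Oron (2016) treated rejection in the proportionate flow shop. This second route is the simplest that we know of, and the closest to ours.

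In this paper the whole proof consists of two short steps. One counting argument replaces all three flow shop facts. One induction step, applied directly to the continuous problem, replaces the all-or-none theorem, the translation into a discrete problem and the analysis of that problem.

What we contribute is this derivation. The resulting table is essentially that of the dynamic programs above, and the use of endpoints goes back to Vickson (1980). The formula in Proposition 1 is classical for one machine and follows from the three facts in general. Concavity of the optimal total completion time as a function of the processing times is also a known idea; see Jäger et al. (2026) for a general study.

Section 2 states the problem, Section 3 contains the proof, and Section 4 sums up.

## 2. Notations and Problem Definition

**Notations**

- $n$, $m$ : the numbers of jobs and machines, both part of the input;
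- $p_j\ge 0$ : the length of job $j$ before compression, indexed so that $p_1\le\cdots\le p_n$;
- $t_j\in[0,p_j]$ : its length after compression, the same on every machine;
- $f_j(p_j-t_j)$ : the cost of this compression;
- $C_{j,h}$ : the time at which job $j$ is completed on machine $h$, with $C_{j,0}=0$ and $C_j=C_{j,m}$.

**Assumptions**

- Each job can start at time zero and visits machines $1,\dots,m$ in this order, finishing on one before it starts on the next.
- A machine handles one job at a time, without preemption.
- The values $f_j(0)$ and $f_j(p_j)$ are given with the input.

**Problem P1** Given concave functions $f_j:[0,p_j]\to\mathbb{R}$, find lengths $t_j\in[0,p_j]$ and a schedule for these lengths that minimize

$$K=\sum_{j=1}^n C_j+\sum_{j=1}^n f_j(p_j-t_j).$$

This is the problem of Choi, Hong and Lee (2007), whose compression amounts are $x_j=p_j-t_j$, except that we do not require the $f_j$ to be non-decreasing. Different machines may process the jobs in different orders.

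## 3. Polynomial Solvability of Problem P1

### 3.1 Total completion time for fixed lengths

**Proposition 1** For fixed lengths $t_1,\dots,t_n\ge 0$, the minimum of $\sum_j C_j$ over all schedules is

$$m\sum_{j}t_j+\sum_{i<j}\min\{t_i,t_j\}. \tag{1}$$

It is attained by using the SPT order on every machine.

**Proof** Take any schedule and fix a job $j$. Divide $[0,C_j]$ into the windows $W_h=[C_{j,h-1},C_{j,h}]$, $h=1,\dots,m$. Machine $h$ processes job $j$ within $W_h$.

Assign each job $i\ne j$ with $C_i\le C_j$ to the least $h\ge1$ such that $C_{i,h}\le C_{j,h}$. Then $C_{i,h-1}\ge C_{j,h-1}$, so machine $h$ also processes job $i$ entirely within $W_h$. The length of $W_h$ is therefore at least $t_j$ plus the lengths of the jobs assigned to $h$. Adding over the windows gives

$$C_j\ \ge\ m\,t_j+\sum_{i\ne j:\ C_i\le C_j}t_i .$$

Now add over $j$. Every pair $\{i,j\}$ contributes at least one of $t_i$ and $t_j$ through the last sum, so (1) is a lower bound.

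To attain it, number the jobs, for this paragraph only, so that $t_1\le\cdots\le t_n$. Start job $j$ at time $S_j=\sum_{i<j}t_i$ and let it pass through the machines without waiting. For $j<n$, it leaves machine $h$ at time

$$S_j+h\,t_j=S_{j+1}+(h-1)t_j\le S_{j+1}+(h-1)t_{j+1},$$

and the right side is the time at which job $j+1$ enters machine $h$. So the schedule is feasible, and its total completion time $\sum_j(m\,t_j+S_j)$ equals (1). ■

### 3.2 Reduction to a problem with one job fewer

For integers $0\le k\le n$ and $r\ge 1$, define

$$K_{k,r}(t_1,\dots,t_k)=\sum_{j\le k}\bigl(r\,t_j+f_j(p_j-t_j)\bigr)+\sum_{i<j\le k}\min\{t_i,t_j\},\qquad t_j\in[0,p_j].$$

By Proposition 1, this is the least total cost of jobs $1,\dots,k$ on $r$ machines when their lengths are $t_1,\dots,t_k$. Problem P1 thus amounts to minimizing $K_{n,m}$.

**Lemma 2** Each $K_{k,r}$ attains a minimum value $V(k,r)$. We have $V(0,r)=0$ and, for $k\ge1$,

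$$V(k,r)=\min\bigl\{\,f_k(p_k)+V(k-1,r),\ \ f_k(0)+r\,p_k+V(k-1,r+1)\,\bigr\}. \tag{2}$$

**Proof** We use induction on $k$, the case $k=0$ being trivial. Fix $t'=(t_1,\dots,t_{k-1})$. As a function of $t_k\in[0,p_k]$, $K_{k,r}(t',t_k)$ is a sum of concave functions, so it is smallest at $t_k=0$ or at $t_k=p_k$. For $i<k$ we have $0\le t_i\le p_i\le p_k$, so $\min\{t_i,0\}=0$ and $\min\{t_i,p_k\}=t_i$. The two endpoint values are therefore

$$K_{k,r}(t',0)=f_k(p_k)+K_{k-1,r}(t'), \tag{3}$$

$$K_{k,r}(t',p_k)=f_k(0)+r\,p_k+K_{k-1,r+1}(t'). \tag{4}$$

By induction, both attain their minima over $t'$, and these minima are the two terms in (2). ■

### 3.3 Algorithm for Problem P1

**Algorithm A**

Step 1 : Set $V(0,r)=0$ for $m\le r\le m+n$. For $k=1,\dots,n$ and $m\le r\le m+n-k$, compute $V(k,r)$ from (2).

Step 2 : Set $r\leftarrow m$. For $k=n,\dots,1$, set $t_k\leftarrow0$ if the first term of (2) attains $V(k,r)$. Otherwise set $t_k\leftarrow p_k$ and $r\leftarrow r+1$.

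Step 3 : Return $t_1,\dots,t_n$ and their SPT order.

**Theorem 3** Algorithm A solves Problem P1 with $O(n^2)$ arithmetic operations and comparisons, whatever the value of $m$. For rational $p_j$, $f_j(0)$ and $f_j(p_j)$, its running time is polynomial in the input length.

**Proof** By Lemma 2, Step 1 computes the optimal value $V(n,m)$. By (3) and (4), the lengths chosen in Step 2 satisfy $K_{n,m}(t_1,\dots,t_n)=V(n,m)$. By Proposition 1, their SPT schedule has this cost.

Step 1 evaluates (2) exactly $n(n+1)/2$ times. The remaining work, including the initial sorting of the $p_j$, takes $O(n\log n)$ operations. Each table entry is a sum of at most $n$ numbers of the form $f_j(p_j)$ or $f_j(0)+r\,p_j$ with $r\le m+n$, so it has polynomial length when the data are rational. ■

## 4. Summary

We have reproved the theorem of Choi, Hong and Lee (2007), with its $O(n^2)$ bound, from one counting argument and the fact that a concave function on a closed interval is smallest at an endpoint. The algorithm returns a permutation schedule in SPT order with every $t_j\in\{0,p_j\}$, so the structural properties on which the original proof was built follow as by-products. The costs need not be monotone. Since the lower bound in Proposition 1 never uses the absence of preemption, the same solution remains optimal when preemption is allowed.
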